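# Global finite termination and step counts for a reduced Newton method for constrained linear least-squares problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Morini, Porcelli and Chan proved that their reduced Newton method for strictly convex bound-constrained least-squares problems converges quadratically near the solution. We give a variant that reaches the exact solution from every feasible starting point, without strict complementarity, and we bound the number of linear systems it solves. We assume exact solves and known bounds on the Hessian and on the diagonal of its inverse. Up to logarithmic factors, the count is the fourth root of a normalized local trace of the inverse Hessian.

We apply the result to two-dimensional deblurring with a fixed, finitely supported, doubly symmetric blur, reflective boundary conditions, and identity or gradient regularization with weight $\lambda^2\le1$. Halving the error bound then takes a number of systems that is independent of the image size and grows like a power of $1/\lambda$ smaller than one. For the uniform out-of-focus blur of radius 3 it is $\lambda^{-3/4}$ up to logarithms, whereas bounds based on the square root of the condition number give $\lambda^{-1}$.

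**Keywords:** Bound constraints; Linear least squares; Newton method; Finite termination; Iteration complexity; Image deblurring

## 1. Introduction

We study the problem

$$\min_{l\le x\le u} q(x),\qquad q(x)=\tfrac12\|Ax-b\|^2+\tfrac12\lambda^2\|Bx\|^2, \tag{1}$$

in $n$ unknowns, where $\|\cdot\|$ is the Euclidean norm, $l<u$, and bounds may be infinite. The Hessian $H=A^TA+\lambda^2B^TB$ is assumed positive definite, and $x^*$ denotes the solution. We suppose that numbers $\sigma>0$ and $L$ are known with $H\succeq\sigma I$ and $\|H\|_\infty\le L$, and we set $\kappa=L/\sigma$.

Our main example is Tikhonov deblurring with a prescribed range of intensities. There $n$ is large, $H$ couples only nearby pixels, and $\kappa$ is typically of order $\lambda^{-2}$.

Morini, Porcelli and Chan [1] solve (1) by Newton steps restricted to the variables that are away from their bounds. Their main result [1, Theorem 4.1] is quadratic convergence from starting points close enough to $x^*$, with no assumption of strict complementarity. Global convergence and finite termination are available for related methods; recent examples are [2,3]. The remaining issue is quantitative: how many linear systems are needed before the fast final phase begins?

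Two general answers are known, up to logarithmic factors. Douglas–Rachford splitting needs $O(\sqrt\kappa)$ systems [4,5], and interior-point methods need $O(\sqrt n)$ [6]. For large images the first bound is the relevant one. Multilevel methods are faster on special problems such as the obstacle problem [7], but we know of no published bound below $\sqrt\kappa$ for constrained deblurring of arbitrarily large images with an out-of-focus blur.

In this paper we replace the local theorem of [1] by a global one with an explicit count. Our method returns $x^*$ from every feasible starting point, and near $x^*$ it does so with one linear system. Suppose that $H$ has fixed range on a two-dimensional grid and that $\bar\kappa=L\max_i(H^{-1})_{ii}$ is known. Then a bound on the error in the maximum norm is halved with

$$O\big((\kappa\bar\kappa)^{1/4}\ln^{5/2}(2\kappa)\big) \tag{2}$$

systems, whatever $n$, $b$, $l$ and $u$ are. Always $\bar\kappa\le\kappa$. For a convolution, $\bar\kappa$ is governed by the mean of the inverse eigenvalues rather than by their maximum. For the uniform out-of-focus blur of radius 3, the exponent of $\kappa$ drops from $1/2$ to $3/8$.

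Several ingredients are taken from earlier work:

- The final step is that of [1], with an identification rule in the spirit of [8].
- Overlapping subproblems and exponential decay of their errors appear in [9,10].
- Splitting has been applied to logarithmic barriers in [11,12], and weighted barriers are central to [13].
- Our innermost iteration is the continuation in a regularization parameter used in [14].

Localization alone does not give (2). In two dimensions a subproblem has about $\kappa$ unknowns, so the interior-point bound is again $\sqrt\kappa$. The accelerated Newton methods of [15,16], applied to our smoothed subproblems, would by our count give $(\kappa\bar\kappa)^{1/3}$, which is also $\sqrt\kappa$ for the out-of-focus blur. The gain comes from Lemma 4.4, which bounds the Newton work over a whole run of the splitting method rather than step by step.

Section 2 reviews the method of [1]. Section 3 describes the new method, and Section 4 analyzes it. Section 5 treats image deblurring, and Section 6 concludes.

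## 2. The reduced Newton method

Let $g(x)=Hx-A^Tb$ be the gradient of $q$, and let $P$ be the projection onto $[l,u]$. Subvectors and submatrices are written $v_{\mathcal I}$ and $H_{\mathcal I\mathcal J}$. For positive definite $Z$ we put $\langle v,w\rangle_Z=v^TZw$ and $\|v\|_Z^2=v^TZv$.

At each iteration, the method of [1] declares active the variables lying within a threshold of a bound and moves them toward that bound. On the remaining set $\mathcal I$ it solves a system with matrix

$$(H+D)_{\mathcal I\mathcal I},\qquad D\ \text{diagonal and nonnegative}. \tag{3}$$

It then projects and shortens the step to remain strictly feasible. We call any system with a matrix of the form (3) a *reduced system*, and we use it as the unit of cost.

The analysis in [1] applies once the active set is identified correctly. The neighborhood in which this happens depends on

$$\nu=\text{the smallest positive number among } x_i^*-l_i,\ u_i-x_i^*,\quad 1\le i\le n. \tag{4}$$

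Our count depends on $\nu$ only through a logarithm. It does not depend on the multipliers.

## 3. A reduced Newton method with overlapping windows

We label the unknowns by distinct points of $\mathbb Z^d$ and measure their distance in the maximum norm. Let $r\ge1$ be an integer such that

$$H_{ij}=0\quad\text{whenever}\quad \operatorname{dist}(i,j)>r. \tag{5}$$

Every matrix satisfies (5) with $d=1$ and $r=n$. For images, $d=2$ and $r$ is determined by the blur.

Put $\beta=r(1+\lceil\sqrt{2\kappa}\rceil)$. Let $J$ be the least positive integer with $4^J\ge64(3J\beta)^d$, and set $T=J\beta$. For fixed $d$ we have $T=O(\beta\ln\beta)$.

Partition $\mathbb Z^d$ into the cubes $Tm+\{0,\dots,T-1\}^d$, $m\in\mathbb Z^d$. The unknowns in one cube form a *tile*. Its *window* $\mathcal Q$ consists of the unknowns in that cube and in the $3^d-1$ adjacent cubes.

We assume that numbers $\omega_i\ge(H^{-1})_{ii}$ are given, and define

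$$\chi=L\max_{\mathcal Q}\sum_{i\in\mathcal Q}\omega_i,\qquad K=\max\{8,\lceil\chi^{1/4}\rceil\}. \tag{6}$$

The choice $\omega_i=1/\sigma$ is always valid. Section 5 gives a better explicit choice for deblurring.

**Algorithm 3.1** (Windowed reduced Newton method).

1. *Initialization:* Choose $l\le x^0\le u$. Set $k=0$ and
$$\delta_0=\min\{\|u-l\|_\infty,\ \kappa\|x^0-P(x^0-g(x^0)/L)\|\}.$$
2. *Active set estimate:* Let $\mathcal A_k=\{i:\min\{x_i^k-l_i,u_i-x_i^k\}\le\delta_k\}$, and let $\mathcal I_k$ be its complement.
3. *Reduced Newton step:* For $i\in\mathcal A_k$, let $\hat x_i$ be a bound nearest to $x_i^k$. Determine $\hat x_{\mathcal I_k}$ from the reduced system $g(\hat x)_{\mathcal I_k}=0$. If $\hat x=P(\hat x-g(\hat x))$, return $\hat x$.
4. *Local box:* Let $x^c$ be the center and $a$ the vector of half-widths of the box
$$\{x\in[l,u]:\|x-x^k\|_\infty\le\delta_k\}.$$
Obtain $c$ by truncating each entry of $g(x^c)$ to $[-L\delta_k,L\delta_k]$.
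5. *Window problems:* For every window $\mathcal Q$, apply Algorithm 3.2 to the data $H_{\mathcal Q\mathcal Q}$, $c_{\mathcal Q}$, $a_{\mathcal Q}$. Call the result $z^{\mathcal Q}$.
6. *Update:* For each $i$, set $x_i^{k+1}=x_i^c+z_i^{\mathcal Q}$, where $\mathcal Q$ is the window of the tile containing $i$. Set $\delta_{k+1}=\delta_k/2$, increase $k$, and go to Step 2.

To describe Step 5, fix a window, write $M=H_{\mathcal Q\mathcal Q}$, and drop the subscript from $c$ and $a$. The window problem is

$$\min_{-a\le z\le a}\ \varphi(z)=\tfrac12z^TMz+c^Tz. \tag{7}$$

Its solution is denoted by $z^*$. Define

$$G=M^{-1},\quad E=G/K,\quad \tau=K/L,\quad Z=\tau I+E,\quad w_i=L\omega_i/K^2.$$

For $\mu>0$, let $\Gamma_\mu$ be the set of pairs $(z,y)$ with $-a<z<a$ and

$$y_i=\mu w_i\Big(\frac1{a_i-z_i}-\frac1{a_i+z_i}\Big),\qquad i\in\mathcal Q. \tag{8}$$

Thus $y$ is the gradient of a weighted logarithmic barrier at $z$. The right side of (8) increases from $-\infty$ to $+\infty$. Hence, for every vector $t$, exactly one pair in $\Gamma_\mu$ satisfies $z+\tau y=t$. We write $y=Y_\mu(t)$; each entry is found from a scalar cubic equation.

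We measure the residual of a pair by

$$p(z,y)=(G+Z)^{-1}G(Mz+c+y). \tag{9}$$

**Algorithm 3.2** (Window solver).

1. *Initialization:* If $c=0$, return $0$. Otherwise set $z^0=y^0=0$, $\mu_0=\|p(0,0)\|_Z^2/K$ and $j_*=\lceil30K\ln K\rceil$.
2. *Splitting steps:* For $j=0,\dots,j_*-1$, set
$$p^j=p(z^j,y^j),\qquad s^j=z^j+Z(y^j-p^j),\qquad \mu_{j+1}=\Big(1-\frac1{4K}\Big)^2\mu_j.$$
Compute $(z^{j+1},y^{j+1})$ by Algorithm 3.3 with input $(s^j,\mu_{j+1},y^j)$.
3. *Output:* Return $z^{j_*}$.

Step 2 is a Douglas–Rachford step in the metric $Z$. It requires an approximate solution of

$$z+Zy=s,\qquad (z,y)\in\Gamma_\mu, \tag{10}$$

or equivalently of $y=Y_\mu(s-Ey)$. Given an input $(s,\mu,y^{\rm old})$, let $\Psi$ be a separable function with gradient $Y_\mu$, and let $v^0=E^{1/2}y^{\rm old}$. For $\theta\ge1$ put

$$\Phi_\theta(v)=\tfrac12\|v\|^2+\Psi(s-E^{1/2}v)+\tfrac{\theta-1}2\|v-v^0\|^2.$$

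The function $\Phi_1$ is strongly convex. Its stationarity equation shows that (10) has a unique solution $(\bar z,\bar y)$, and that $E^{1/2}\bar y$ minimizes $\Phi_1$.

**Algorithm 3.3** (Newton continuation).

1. *Initialization:* Set $v=v^0$ and $\theta=\max\{1,4\|\nabla\Phi_1(v^0)\|/\sqrt\mu\}$.
2. *Continuation:* While $\theta>1$, put $\epsilon=1/(8+8\|v-v^0\|/\sqrt\mu)$, replace $\theta$ by $\max\{1,(1-\epsilon)\theta\}$, and take one full Newton step for $\Phi_\theta$.
3. *Refinement:* Take full Newton steps for $\Phi_1$ until $\|\nabla\Phi_1(v)\|\le\frac19\sqrt{\mu/K}$.
4. *Output:* With $t=s-E^{1/2}v$, return $y=Y_\mu(t)$ and $z=t-\tau y$.

No inverse or square root of a matrix is formed. We store $\hat y$ with $v=E^{1/2}\hat y$. With $t=s-E\hat y$, a Newton step adds $Mf$ to $\hat y$, where

$$\big(\theta M+Y_\mu'(t)/K\big)f=Y_\mu(t)-\hat y-(\theta-1)(\hat y-y^{\rm old}).$$

Since $Y_\mu'(t)$ is diagonal and positive, this is a reduced system after division by $\theta$. A product with $E$ is a solve with $M$, and (9) is a solve with $\tau M+(1+1/K)I$. Each Newton or splitting step therefore takes $O(1)$ reduced systems, $O(1)$ products with $M$, and $O(|\mathcal Q|)$ scalar operations and scalar equations.

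## 4. Global convergence analysis

We first show that the exact solution of a window problem is accurate on its tile.

**Lemma 4.1.** *Suppose $\|x^k-x^*\|_\infty\le\delta_k$ at Step 4 of Algorithm 3.1. If $i_0$ belongs to a tile and $z^*$ solves (7) on its window, then $|x_{i_0}^c+z_{i_0}^*-x_{i_0}^*|\le\delta_k/4$.*

**Proof.** Write $\delta=\delta_k$. The truncation in Step 4 does not change the solution of (7). Indeed, $a_i\le\delta$, so $|(Mz)_i|\le L\delta$ on the feasible box. If $g_i(x^c)>L\delta$, the solution of the untruncated problem has $z_i=-a_i$, and the corresponding partial derivative stays nonnegative after truncation. The opposite sign is symmetric. Thus the optimality conditions are preserved.

Extend $z^*$ by zero and put $e=x^c+z^*-x^*$. Both $x^c+z^*$ and $x^*$ lie in the local box, so $\|e\|_\infty\le2\delta$. Both satisfy the optimality conditions for that box in every coordinate of $\mathcal Q$. Adding these conditions gives

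$$e_i(He)_i\le0,\qquad i\in\mathcal Q.$$

For a vector $\psi$ supported in $\mathcal Q$, with $\psi e$ the entrywise product, it follows that

$$0\ge\sum_i\psi_i^2e_i(He)_i=(\psi e)^TH(\psi e)+\tfrac12\sum_{i,j}H_{ij}(\psi_i-\psi_j)^2e_ie_j. \tag{11}$$

Let $V(t)$ be the sum of $e_i^2$ over $\operatorname{dist}(i,i_0)\le t$. For $t\in\{0,\beta,\dots,(J-1)\beta\}$, let $\psi$ equal $1$ up to distance $t$ from $i_0$, decrease linearly to $0$ at distance $t+\beta-r$, and vanish beyond. Its support lies in $\mathcal Q$.

If $H_{ij}\ne0$, then $(\psi_i-\psi_j)^2\le1/(2\kappa)$. Only indices within distance $t+\beta$ of $i_0$ contribute to the last sum in (11). Using $2|e_ie_j|\le e_i^2+e_j^2$ and $\|H\|_\infty\le L$, we obtain

$$\sigma V(t)\le\frac{L}{4\kappa}V(t+\beta)=\frac\sigma4V(t+\beta).$$

Therefore $e_{i_0}^2\le4^{-J}V(T)\le4^{-J}(3T)^d\,4\delta^2\le\delta^2/16$. $\square$

The next four lemmas concern one window. Since $M^{-1}\preceq(H^{-1})_{\mathcal Q\mathcal Q}$ and $M\preceq LI$, definition (6) gives

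$$E_{ii}\le\tau w_i,\qquad\sum_iw_i\le K^2,\qquad\frac1LI\preceq G\preceq\frac{K^4}LI,\qquad|\mathcal Q|\le K^4. \tag{12}$$

The matrices $G$ and $Z$ commute, and $G/K\preceq Z\preceq(K+1)G$. Every eigenvalue $t$ of $Z^{-1}G$ therefore satisfies $2\le t+1/t\le K+2$. Consequently,

$$(G-Z)Z^{-1}(G-Z)\preceq KG,\qquad 4Z\preceq(G+Z)G^{-1}(G+Z)\preceq2KZ. \tag{13}$$

**Lemma 4.2.** *Let $(z,y)\in\Gamma_\mu$.*

*(a) If $(z',y')\in\Gamma_{\mu'}$, then $(z'-z)^T(y'-y)\ge-2K^2(\sqrt\mu-\sqrt{\mu'})^2$.*

*(b) If $-a\le z'\le a$, then $y^T(z'-z)\le2K^2\mu$.*

*(c) The $i$th component $Y_i$ of $Y_\mu$ satisfies $0<Y_i'\le1/\tau$ and $|(\ln Y_i')'|\le(\tau\mu w_i)^{-1/2}$.*

**Proof.** Consider one of the two bounds on $z_i$, with slacks $s$ at $z$ and $s'$ at $z'$. Its contribution to the product in (a) is

$$w_i\Big(\mu'\frac s{s'}+\mu\frac{s'}s-\mu-\mu'\Big)\ge-w_i(\sqrt\mu-\sqrt{\mu'})^2.$$

Its contribution in (b) is $\mu w_i(1-s'/s)\le\mu w_i$. Summing and using (12) proves both statements.

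For (c), let $f(z_i)$ be the right side of (8). Then $f'>0$ and $|f''|\le2(f')^{3/2}/\sqrt{\mu w_i}$. From $t_i=z_i+\tau f(z_i)$ we get $Y_i'=f'/(1+\tau f')$ and

$$|(\ln Y_i')'|=\frac{|f''|}{f'(1+\tau f')^2}\le\frac{2\sqrt{f'}}{\sqrt{\mu w_i}\,(1+\tau f')}\le\frac1{\sqrt{\tau\mu w_i}}.\qquad\square$$

The weights were chosen so that the cost of Algorithm 3.3 is controlled by a distance in the norm of $E$.

**Lemma 4.3.** *Let $(\bar z,\bar y)$ solve (10), and put $\rho=\|\bar y-y^{\rm old}\|_E/\sqrt\mu$. Algorithm 3.3 takes $O\big((1+\rho)\ln(K(1+\rho))\big)$ Newton steps. Its output belongs to $\Gamma_\mu$ and satisfies*

$$\|z+Zy-s\|_{Z^{-1}}\le\tfrac19\sqrt{\mu/K}. \tag{14}$$

**Proof.** We have $\nabla^2\Phi_\theta=\theta I+E^{1/2}Y_\mu'E^{1/2}$. By (12), $\|E\|\le\tau K^2$, so

$$\theta I\preceq\nabla^2\Phi_\theta\preceq(\theta+K^2)I. \tag{15}$$

For any $h$, we also have $|(E^{1/2}h)_i|\le\sqrt{\tau w_i}\,\|h\|$. Lemma 4.2(c) then gives

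$$e^{-\|h\|/\sqrt\mu}\,\nabla^2\Phi_\theta(v)\preceq\nabla^2\Phi_\theta(v+h)\preceq e^{\|h\|/\sqrt\mu}\,\nabla^2\Phi_\theta(v). \tag{16}$$

Define

$$\eta(v,\theta)=\|\nabla\Phi_\theta(v)\|_{\nabla^2\Phi_\theta(v)^{-1}}\big/\sqrt{\theta\mu}.$$

The Newton step $h$ has $\|h\|\le\eta\sqrt\mu$, and the new gradient is $\int_0^1[\nabla^2\Phi_\theta(v+th)-\nabla^2\Phi_\theta(v)]h\,dt$. By (16), the new value of $\eta$ satisfies

$$\eta^+\le e^{\eta/2}(e^\eta-1-\eta)\le\eta^2\qquad\text{if }\eta\le\tfrac12. \tag{17}$$

After Step 1, $\eta\le1/4$. Suppose this holds before $\theta$ is reduced to $\theta'$ in Step 2. By (15), $\nabla^2\Phi_{\theta'}\succeq(\theta'/\theta)\nabla^2\Phi_\theta$. The gradient changes by $-(\theta-\theta')(v-v^0)$. Hence

$$\eta(v,\theta')\le\frac\theta{\theta'}\Big(\eta(v,\theta)+\epsilon\frac{\|v-v^0\|}{\sqrt\mu}\Big)\le\frac87\Big(\frac14+\frac18\Big)<\frac12.$$

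The Newton step therefore restores $\eta\le1/4$.

Let $v(\theta)$ minimize $\Phi_\theta$. When $\eta\le1/4$, summing the lengths of successive Newton steps for fixed $\theta$ gives $\|v-v(\theta)\|\le\sqrt\mu$. Comparing the values of $\Phi_\theta$ and $\Phi_1$ at $v(\theta)$ and $v(1)$ gives

$$\|v(\theta)-v^0\|\le\|v(1)-v^0\|=\rho\sqrt\mu.$$

Thus $\epsilon\ge1/(16+8\rho)$ throughout. By (15), the initial $\theta$ is at most $\max\{1,4(1+K^2)\rho\}$. This proves the stated count for Step 2.

In Step 3, $\|\nabla\Phi_1\|\le\eta\sqrt{(1+K^2)\mu}$, so by (17) $O(\ln K)$ steps suffice. Finally, the output satisfies $z+Zy-s=-E^{1/2}\nabla\Phi_1(v)$. Since $E\preceq Z$, this proves (14). $\square$

The following lemma is the central estimate. A single call of Algorithm 3.3 may be expensive, but $\rho$ is bounded on average.

**Lemma 4.4.** *Let $\rho_j$ be the value of $\rho$ in step $j$ of Algorithm 3.2, and let $p^j=p(z^j,y^j)$ for $0\le j\le j_*$. Then*

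$$\|p^j\|_Z^2\le K\mu_j,\qquad\rho_j^2\le2(K+1),\qquad\sum_{j<j_*}\rho_j^2\le2(K+j_*).$$

**Proof.** We begin with two identities. Take any pairs $(z,y)$ and $(z',y')$, and define $f,e,h$ by

$$z'-z+Z(y'-y)=-Zf,\qquad e=p(z',y')-p(z,y),\qquad h=y'-y-e.$$

By (9), $(G+Z)e=z'-z+G(y'-y)$. Rearranging gives

$$Gh=Z(h+2e+f). \tag{18}$$

Since $z'-z=-Z(h+e+f)$ and $y'-y=h+e$, identity (18) yields

$$(z'-z)^T(y'-y)=-\|h\|_G^2-\|e\|_Z^2-\langle f,e\rangle_Z. \tag{19}$$

Let $(\bar z,\bar y)$ be the exact solution of (10) in step $j$, and put $\bar p=p(\bar z,\bar y)$. Apply the identities to $(z^j,y^j)\in\Gamma_{\mu_j}$ and $(\bar z,\bar y)\in\Gamma_{\mu_{j+1}}$. For these pairs $f=p^j$. Set

$$\Delta_j=2\|h\|_G^2+\|e\|_Z^2.$$

By Lemma 4.2(a), the left side of (19) is at least $-\mu_j/8$. Expanding $\|p^j+e\|_Z^2$ therefore gives

$$\|\bar p\|_Z^2\le\|p^j\|_Z^2-\Delta_j+\mu_j/4. \tag{20}$$

The quantity $\Delta_j$ controls both the residual and $\rho_j$. First, (18) reads $Zp^j=(G-Z)h-2Ze$. By (13), the Cauchy–Schwarz inequality and $K\ge8$,

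$$\|p^j\|_Z^2\le\big(\sqrt K\|h\|_G+2\|e\|_Z\big)^2\le(K/2+4)\Delta_j\le K\Delta_j. \tag{21}$$

Second, $\|\bar y-y^j\|_E\le\|h\|_G/\sqrt K+\|e\|_Z$, so

$$\rho_j^2\le\Big(1+\frac1{2K}\Big)\frac{\Delta_j}{\mu_{j+1}}\le\frac{2\Delta_j}{\mu_j}. \tag{22}$$

Next apply (19) to $(\bar z,\bar y)$ and $(z^{j+1},y^{j+1})$. Both pairs lie in $\Gamma_{\mu_{j+1}}$, so the left side is nonnegative. For these pairs it follows that $\|e\|_Z\le\|f\|_Z$. By (14),

$$\|p^{j+1}-\bar p\|_Z\le\tfrac19\sqrt{\mu_j/K}. \tag{23}$$

We now prove $\|p^j\|_Z^2\le K\mu_j$ by induction. It holds for $j=0$ by the choice of $\mu_0$. If it holds for $j$, then (20) and (21) give $\|\bar p\|_Z^2\le(K-\frac34)\mu_j$. Using (23) and $\frac29+\frac1{81K}\le\frac14$, we obtain

$$\|p^{j+1}\|_Z^2\le\|\bar p\|_Z^2+\mu_j/4\le(K-\tfrac12)\mu_j\le K\mu_{j+1}. \tag{24}$$

Finally, put $\pi_j=\|p^j\|_Z^2/\mu_j\in[0,K]$. Combining (20) with the first inequality of (24) gives

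$$\frac{\Delta_j}{\mu_j}\le\pi_j-\Big(1-\frac1{2K}\Big)\pi_{j+1}+\frac12\le\pi_j-\pi_{j+1}+1.$$

Together with (22), this proves the bound on each $\rho_j$. Summation proves the last assertion. $\square$

**Lemma 4.5.** *Suppose $\|c\|_\infty\le L\delta$. Algorithm 3.2 uses $O(K\ln^2K)$ reduced systems and returns $z$ with $-a<z<a$ and $\|z-z^*\|\le\delta/4$.*

**Proof.** The case $c=0$ is trivial. Otherwise Lemma 4.4 gives $\ln(K(1+\rho_j))=O(\ln K)$ and

$$\sum_j\rho_j\le\sqrt{2j_*(K+j_*)}\le2j_*.$$

By Lemma 4.3, the total number of steps is $O(j_*\ln K)=O(K\ln^2K)$.

Let $(z,y)$ be the last pair and $\mu=\mu_{j_*}$. By (9), (13) and Lemma 4.4, $\|Mz+c+y\|_G^2\le2K^2\mu$. The optimality of $z^*$ and Lemma 4.2(b) give

$$\begin{aligned}
\tfrac12\|z-z^*\|_M^2&\le\varphi(z)-\varphi(z^*)\\
&=(Mz+c+y)^T(z-z^*)-\tfrac12\|z-z^*\|_M^2+y^T(z^*-z)\\
&\le\tfrac12\|Mz+c+y\|_G^2+2K^2\mu\le3K^2\mu.
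\end{aligned}$$

Hence $\|z-z^*\|^2\le6K^6\mu/L$ by (12). Moreover, (12) and (13) imply

$$\mu_0\le\frac{\|c\|_G^2}{4K}\le\frac{K^7L\delta^2}4,\qquad\mu\le e^{-j_*/(2K)}\mu_0\le K^{-15}\mu_0.$$

Therefore $\|z-z^*\|^2\le3\delta^2/(2K^2)\le\delta^2/16$. $\square$

We can now prove the main result.

**Theorem 4.1.** *Let $H\succeq\sigma I$ satisfy $\|H\|_\infty\le L$ and (5). Let $\omega_i\ge(H^{-1})_{ii}$, and define $\nu$ and $K$ by (4) and (6). In exact arithmetic, Algorithm 3.1 has the following properties for every $x^0\in[l,u]$.*

*(i) Its iterates satisfy $\|x^k-x^*\|_\infty\le2^{-k}\delta_0$ and are strictly feasible for $k\ge1$.*

*(ii) Each iteration uses $O(K\ln^2K)$ reduced systems, with a constant depending only on $d$.*

*(iii) It returns $x^*$, at the latest at the first $k$ with $2^{1-k}\delta_0<\nu$. The total number of reduced systems is*

$$1+O\Big(K\ln^2K\,\max\Big\{0,\log_2\frac{4\delta_0}\nu\Big\}\Big).$$

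*(iv) If $\|x^0-x^*\|<\nu/(4\kappa)$, at most one reduced system is solved.*

**Proof.** The map $x\mapsto P(x-g(x)/L)$ fixes $x^*$ and is a contraction with factor $1-1/\kappa$. Therefore

$$\|x^0-x^*\|_\infty\le\delta_0\le2\kappa\|x^0-x^*\|. \tag{25}$$

If $\|x^k-x^*\|_\infty\le\delta_k$, Lemmas 4.1 and 4.5 give $\|x^{k+1}-x^*\|_\infty\le\delta_k/4+\delta_k/4$. The new iterate lies in the interior of the local box. This proves (i).

For (ii), color the windows by the residue modulo 4 of the index $m\in\mathbb Z^d$ of their tiles. Distinct windows of the same color are more than $T\ge r$ apart, so $H$ does not couple them. One system in each of these windows is thus a single block diagonal reduced system on their union. Running the window solvers side by side, Step 5 costs at most $4^d$ times the bound of Lemma 4.5. Step 3 adds one system.

For (iii), note that the test in Step 3 is the optimality condition for (1), so only $x^*$ can be returned. Suppose $2\delta_k<\nu$. If $x_i^*$ is not at a bound, then $x_i^k$ is at distance at least $\nu-\delta_k>\delta_k$ from both bounds, and $i\in\mathcal I_k$.

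If $x_i^*$ is at a bound, then $x_i^k$ is within $\delta_k$ of it, and $i\in\mathcal A_k$. Since $u_i-l_i\ge\nu>2\delta_k$ in this case, that bound is the nearer one. Thus $\hat x_{\mathcal A_k}=x^*_{\mathcal A_k}$ and $g(x^*)_{\mathcal I_k}=0$. The system in Step 3 is nonsingular, so $\hat x=x^*$. The count follows from (ii).

Statement (iv) follows from (iii) and (25). $\square$

With $\omega_i=(H^{-1})_{ii}$ we have

$$\chi\le\min\{L\operatorname{tr}H^{-1},\ (3T)^d\bar\kappa\}.$$

The first bound requires no sparsity. The second also holds with $\omega_i=\bar\kappa/L$, and for $d=2$ and fixed $r$ it gives (2).

If an infinite sequence of interior points is wanted, one can move from a strictly feasible point toward the returned solution with the step length rule of [1, Eq. (13)]. The error is then eventually squared at every step, which recovers the quadratic convergence of [1].

## 5. Application to image deblurring

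Consider an $N\times N$ image and a point spread function $(\alpha_{jk})_{|j|,|k|\le R}$, where $1\le R<N$. We assume

$$\alpha_{jk}=\alpha_{|j|,|k|},\qquad\sum_{j,k}\alpha_{jk}=1.$$

Let $A$ be the blur with reflective boundary conditions. Let $B$ be the identity or the discrete gradient, so that $B^TB$ is $I$ or the Neumann Laplacian. Both choices of $B$ occur in [1].

The two-dimensional discrete cosine transform diagonalizes $A$ and $B^TB$ [17]. Its orthonormal basis vectors have squared entries at most $4/n$. The eigenvalues of $H$ are

$$h(\xi)=\hat\alpha(\xi)^2+\lambda^2\zeta(\xi),\qquad\xi\in\Xi=\frac\pi N\{0,\dots,N-1\}^2.$$

Here $\hat\alpha(\xi)=\sum\alpha_{jk}\cos j\xi_1\cos k\xi_2$, and $\zeta$ is either $1$ or $4\sin^2(\xi_1/2)+4\sin^2(\xi_2/2)$. We may therefore take

$$\omega_i=\frac4n\sum_{\xi\in\Xi}\frac1{h(\xi)}. \tag{26}$$

In this section, constants depend only on the point spread function. The relevant property of the blur is an exponent $\gamma\in(0,1]$ such that

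$$\operatorname{meas}\{\xi\in[0,\pi]^2:|\hat\alpha(\xi)|\le t\}\le Ct^\gamma\qquad\text{for all }t>0. \tag{27}$$

**Lemma 5.1.** *Inequality (27) always holds with $\gamma=1/(4R)$. It holds with $\gamma=1$ if $\hat\alpha$ and $\nabla\hat\alpha$ have no common zero. This is the case for the uniform out-of-focus blur supported on $j^2+k^2\le9$.*

**Proof.** We use the Remez inequality [18] in the following form. For a real polynomial $f$ of degree at most $R$ and a measurable set $S\subset[-1,1]$ of positive measure,

$$\max_{[-1,1]}|f|\le(8/\operatorname{meas}S)^R\sup_S|f|.$$

The preimage of $S$ under the cosine in $[0,\pi]$ has measure $O(\sqrt{\operatorname{meas}S})$. Thus, for $f\neq0$, the inequality $|f(\cos s)|\le\epsilon\max_{[-1,1]}|f|$ holds on a subset of $[0,\pi]$ of measure $O(\epsilon^{1/(2R)})$.

The symbol is a polynomial of degree at most $R$ in each of $\cos\xi_1$ and $\cos\xi_2$, and $\hat\alpha(0)=1$. Hence $|\hat\alpha(\xi_1,0)|\le\sqrt t$ on a set of $\xi_1$ of measure $O(t^{1/(4R)})$. For every other $\xi_1$, the inequality $|\hat\alpha(\xi_1,\xi_2)|\le t$ holds on a set of $\xi_2$ of measure $O(t^{1/(4R)})$. This proves the first statement.

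If the gradient does not vanish at a zero, $\hat\alpha$ is a local coordinate there. Finitely many such neighborhoods cover the zeros in $[0,\pi]^2$, and $|\hat\alpha|$ is bounded below elsewhere. This gives $\gamma=1$.

The stated out-of-focus blur has 29 equal coefficients. With $X=2\cos\xi_1$ and $Y=2\cos\xi_2$,

$$29\hat\alpha=F(X,Y)=(X^2+X-1)(Y^2+Y-1)+X^3-3X+Y^3-3Y.$$

At a common zero of $\hat\alpha$ and its gradient, $F=0$, and for each variable either its value is $\pm2$ or the corresponding partial derivative of $F$ vanishes. By symmetry, the following observations exclude all cases.

- At the corners, $F$ takes the values $29$, $5$ and $-3$.
- The cubics $F(X,2)=X^3+5X^2+2X-3$ and $F(X,-2)=X^3+X^2-2X-3$ have discriminants $785$ and $-87$, so their roots are simple.
- The quartic $F(X,X)=X^4+4X^3-X^2-8X+1$ alternates in sign at $-4,-3,-1,1,2$, so its roots are simple.
- Where $X\ne Y$, the quantities $s=X+Y$ and $p=XY$ are local coordinates, and $F=(p-s+\frac32)^2+s^3-2s^2-s-\frac54$. A singular zero would require a double root of the cubic in $s$, whose discriminant is $-1907/16$. $\square$

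**Corollary 5.1.** *In the setting of this section, let $0<\lambda\le1$, let the bounds be finite, and assume (27). With the choice (26) and suitable $\sigma$ and $L$, each iteration of Algorithm 3.1 uses*

$$O\big(\lambda^{-1+\gamma/4}\ln^{5/2}(2/\lambda)\big)$$

*reduced systems, uniformly in $N$, $b$, $l$ and $u$. The solution is returned at an iteration $k\le\log_2(4\|u-l\|_\infty/\nu)$.*

**Proof.** The function $\hat\alpha^2+\zeta$ has a positive minimum on $[0,\pi]^2$. Since $\lambda\le1$, it follows that $h\ge c_0(|\hat\alpha|+\lambda)^2$ for some $c_0>0$. Take

$$\sigma=c_0\lambda^2,\qquad L=\Big(\sum|\alpha_{jk}|\Big)^2+8,\qquad r=2R.$$

Then $T=O(\lambda^{-1}\ln(2/\lambda))$.

Put $\epsilon=\min\{1/N,\lambda\}$. The squares $\xi+[0,\epsilon]^2$, $\xi\in\Xi$, are disjoint and contained in $[0,\pi]^2$. Since $\hat\alpha$ is Lipschitz, $|\hat\alpha|+\lambda$ varies by a bounded factor on each square. Using (27),

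$$\sum_{\xi\in\Xi}\frac1{h(\xi)}\le\frac{C_1}{\epsilon^2}\int_{[0,\pi]^2}\frac{d\xi}{(|\hat\alpha|+\lambda)^2}\le\frac{C_2}{\epsilon^2}\int_0^\infty\frac{t^\gamma\,dt}{(t+\lambda)^3}\le C_3\max\{n,\lambda^{-2}\}\lambda^{\gamma-2}.$$

A window contains at most $\min\{n,9T^2\}$ pixels. Hence

$$\chi=O\big(\max\{T^2,\lambda^{-2}\}\lambda^{\gamma-2}\big)=O\big(\lambda^{\gamma-4}\ln^2(2/\lambda)\big).$$

The conclusion follows from Theorem 4.1 and $\delta_0\le\|u-l\|_\infty$. $\square$

For the out-of-focus blur of Lemma 5.1, the symbol changes sign because $\hat\alpha(\pi,\pi)=-3/29$. The condition number of $H$ is therefore of exact order $\lambda^{-2}$ once $N\ge1/\lambda$. Its square root is of order $\lambda^{-1}$, while Corollary 5.1 gives $\lambda^{-3/4}$ up to logarithms.

## 6. Conclusion

We have given a reduced Newton method for strictly convex bound-constrained least squares that terminates at the solution from every feasible point, without strict complementarity. For the deblurring problems of Section 5, the number of systems needed to halve its error bound is independent of the image size. It also grows with a smaller power of $1/\lambda$ than the square-root bound for splitting methods.

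The result counts exactly solved linear systems. It does not show that the method needs fewer arithmetic operations than a transform-based first-order method, and we have not tested it numerically. For arbitrary matrices the bound need not be smaller than $\min\{\sqrt n,\sqrt\kappa\}$. We do not claim that the exponent $3/4$ is optimal.

## References

[1] B. Morini, M. Porcelli, R.H. Chan, A reduced Newton method for constrained linear least-squares problems, Journal of Computational and Applied Mathematics 233 (2010) 2200–2212.

[2] T.T.A. Nghia, N.V. Vo, K.V.H. Vu, A globally convergent Newton method with effective sets for convex composite optimization, arXiv:2610.31992, 2026.

[3] T. Schmelzer, M. Stoll, Non-negative conjugate gradients, arXiv:2607.22121, 2026.

[4] P.-L. Lions, B. Mercier, Splitting algorithms for the sum of two nonlinear operators, SIAM Journal on Numerical Analysis 16 (1979) 964–979.

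[5] P. Giselsson, S. Boyd, Linear convergence and metric selection for Douglas–Rachford splitting and ADMM, IEEE Transactions on Automatic Control 62 (2017) 532–544.

[6] R.D.C. Monteiro, I. Adler, Interior path following primal-dual algorithms. Part II: Convex quadratic programming, Mathematical Programming 44 (1989) 43–66.

[7] X.-C. Tai, Rate of convergence for some constraint decomposition methods for nonlinear variational inequalities, Numerische Mathematik 93 (2003) 755–786.

[8] F. Facchinei, A. Fischer, C. Kanzow, On the accurate identification of active constraints, SIAM Journal on Optimization 9 (1998) 14–32.

[9] S. Shin, M. Anitescu, V.M. Zavala, Overlapping Schwarz decomposition for constrained quadratic programs, in: Proceedings of the 59th IEEE Conference on Decision and Control, 2020.

[10] S. Shin, M. Anitescu, V.M. Zavala, Exponential decay of sensitivity in graph-structured nonlinear programs, SIAM Journal on Optimization 32 (2022) 1156–1183.

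[11] T. Lin, S. Ma, Y. Ye, S. Zhang, An ADMM-based interior-point method for large-scale linear programming, Optimization Methods and Software 36 (2021) 389–424.

[12] G. Berk Pereira, P.J. Goulart, A unified view of operator splitting and interior-point methods, arXiv:2611.31084, 2026.

[13] Y.T. Lee, A. Sidford, Path finding methods for linear programming, in: Proceedings of the 55th IEEE Symposium on Foundations of Computer Science, 2014, pp. 424–433.

[14] U. Marteau-Ferey, F. Bach, A. Rudi, Globally convergent Newton methods for ill-conditioned generalized self-concordant losses, arXiv:1907.01771, 2019.

[15] Y. Carmon, A. Jambulapati, Q. Jiang, Y. Jin, Y.T. Lee, A. Sidford, K. Tian, Acceleration with a ball optimization oracle, arXiv:2003.08078, 2020.

[16] N. Doikov, Minimizing quasi-self-concordant functions by gradient regularization of Newton method, arXiv:2308.14742, 2023.

[17] M. Ng, R. Chan, W. Tang, A fast algorithm for deblurring models with Neumann boundary conditions, SIAM Journal on Scientific Computing 21 (2000) 851–866.

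[18] P. Borwein, T. Erdélyi, Polynomials and Polynomial Inequalities, Springer, New York, 1995.
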